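# Estimating eigenvalue multiplicities at the splitting threshold from complex Gaussian observations

Claude

*Autonomous unpublished manuscript*

**Abstract—** Subspace estimators based on random matrix theory need the number of population eigenvalues above a spectral gap, and they are justified under an eigenvalue splitting condition. We determine how reliably that number can be estimated when the condition is assumed without any margin. The observations are complex Gaussian, with dimension proportional to the sample size $N$. For arbitrary spectra in a fixed compact set, with splitting point in a known interval free of eigenvalues, an error probability of $N^{-3/16+o(1)}$ is attainable. If the class contains a neighborhood of a two-level spectrum at the threshold, this is the exact minimax rate. For $K\to\infty$ equal-power signals at the threshold, the optimal error in deciding between $K$ and an adjacent value is $N^{-1/24+o(1)}K^{-7/48}$. In that model, counting the sample eigenvalues above a deterministic level fails with probability bounded away from zero.

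## I. INTRODUCTION

Subspace methods begin by dividing the eigenvalues of a covariance matrix into groups. In array processing, the size of the upper group is the number of sources. Mestre [1], [2] showed how to estimate the eigenvalue of each group, and quadratic forms of its projector, when the sample size is comparable to the dimension. His estimators take the group sizes as an input, and their consistency is proved under a splitting condition.

That condition also has a bearing on the group sizes. If it holds with a fixed margin, the sample spectrum has a visible gap and one can count the eigenvalues on each side [3]. As the sample size decreases to the smallest value that the condition allows, the gap closes and this argument gives nothing.

This paper determines what the splitting condition itself guarantees. Exact counting remains possible, with a minimax error probability that decays as $N^{-3/16+o(1)}$ under the assumptions below. The information comes from all scales around the point where the clusters touch, and each octave contributes the same amount.

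## II. TRADITIONAL ESTIMATION OF THE MULTIPLICITIES

The following assumption is in force throughout.

**(As1)** The observations $\mathbf y(1),\dots,\mathbf y(N)$ are i.i.d. $\mathcal{CN}(0,R)$ in dimension $M$, with $M/N\to c\in(0,\infty)$. The eigenvectors of $R$ are unknown.

Let $\gamma_1,\dots,\gamma_M>0$ be the eigenvalues of $R$, in any order. Let $\hat\lambda_1\ge\dots\ge\hat\lambda_M$ be those of $\hat R=N^{-1}\sum_n\mathbf y(n)\mathbf y(n)^H$. The function
$$\xi(t)=\frac1N\sum_{i=1}^M\frac{\gamma_i^2}{(t-\gamma_i)^2}$$
has a single critical point $t_*$ in each gap between population eigenvalues. The splitting condition of [1] at that gap is $\xi(t_*)<1$. We consider two models.

**(As2)** (General spectrum) A compact interval $\mathcal I\subset(0,\infty)$ and a compact set $\mathcal E\subset(0,\infty)\setminus\mathcal I$ are fixed and known. All $\gamma_i$ lie in $\mathcal E$, and $\xi'(t_*)=0$ for some unknown $t_*\in\mathcal I$. The number of eigenvalues to the right of $\mathcal I$ is denoted by $K$.

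**(As3)** (Two levels at the threshold) $R$ has the eigenvalue $\gamma>1$ with multiplicity $K$ and the eigenvalue $1$ with multiplicity $M-K$. Here $K\to\infty$, $\limsup K/\min(M,N)<1$, and $\gamma=\gamma(N)$ is determined by $\xi(t_*)=1$, that is,
$$N(\gamma-1)^2=\big((M-K)^{1/3}+(K\gamma^2)^{1/3}\big)^3 .$$

The traditional estimator is $\hat K^{\rm trad}=\#\{i:\hat\lambda_i>x_N\}$ for a level $x_N$. It is consistent for a suitable level when the sample gap has fixed positive width [3]. For finitely many distinct eigenvalues, the moment estimators of [4], [5] need no splitting. The central limit theorem of [5] gives multiplicities with errors of order one, which does not imply exact recovery.

Optimal tests are known for a fixed number of subcritical spikes in white noise [6]. For colored noise, [7] optimizes within the class of linear spectral statistics. Gaussian fluctuations with logarithmic variance occur for a critical spike in the Wigner model [8], and the local eigenvalue statistics at touching clusters are of Pearcey type [9]. We know of no earlier determination of the optimal error probability at the splitting threshold.

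## III. ASYMPTOTIC CHARACTERIZATION OF THE SPECTRUM OF $\hat R$

The $N\times N$ Gram matrix $G$ of the observations, normalized by $1/N$, has the same nonzero eigenvalues as $\hat R$. It can be written as $G=G_M$, where
$$G_k=\frac1N\sum_{i\le k}\gamma_i\mathbf x_i\mathbf x_i^H,\qquad \mathbf x_i\ \text{i.i.d. }\mathcal{CN}(0,I_N).$$
Put $g_k(z)=N^{-1}\operatorname{tr}(z-G_k)^{-1}$, $g=g_M$, and
$$\psi(\omega)=\omega+\frac1N\sum_i\frac{\gamma_i\omega}{\omega-\gamma_i},\qquad \Xi(\omega)=\sum_i\log\Big(1-\frac{\gamma_i}{\omega}\Big).$$
Logarithms are principal. Note that $\psi'=1-\xi$.

For $z\in\mathbb C^+$, the equation $\psi(\omega)=z$ has a unique solution $\omega=\omega(z)\in\mathbb C^+$. Moreover $m(z)=1/\omega(z)=\int(z-\lambda)^{-1}dF(\lambda)$ for a compactly supported probability measure $F$ [10]. We write
$$\eta=\operatorname{Im}z,\qquad y=\operatorname{Im}\omega,\qquad \mu=-\operatorname{Im}m,\qquad n=N\eta\mu .$$
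Thus $n\le N$ is a smoothed count of the eigenvalues within distance $\eta$ of $\operatorname{Re}z$. The fluctuations of the spectrum are described by
$$X(z)=\operatorname{tr}\log(z-G)-N\log\omega-N(z/\omega-1)-\Xi(\omega).\tag{1}$$
Differentiation gives $X'=N(g-m)$, so $X$ is the log-determinant centered at $N\int\log(z-\lambda)\,dF$.

With $\rho(a,b)=|a-b|/|a-\bar b|$, define
$$\kappa(z,\tilde z)=\frac12\log\frac{\rho(z,\tilde z)}{\rho(\omega(z),\omega(\tilde z))}.\tag{2}$$
At fixed points, this is the covariance of $\operatorname{Im}X$ in the central limit theorem of [11]. We need Gaussian large deviations with this covariance, down to scales where $n$ diverges arbitrarily slowly.

Fix $C_0$ and $0<\tau\le1/8$. Let $\mathcal Z$ be a finite union of discs $\mathcal D=\{z:|z-a|\le2^{-9}\operatorname{Im}a\}$, and let $w$ be a real signed measure on $\mathcal Z$. Both may depend on $N$. Assume that:

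1. $|\psi'(\omega)|\le C_0\eta/y$ at each center $a$, or equivalently $\eta|m'|\ge\mu/C_0$.
2. For every $s>0$, at most $C_0$ centers have $y\in[s,2s]$.
3. $|w|(\mathcal D)\le C_0$ for each disc.
4. $\epsilon_N:=\sum_a n(a)^{-1/4}\to0$.

Set $T=\int\operatorname{Im}X\,dw$, $V=\iint\kappa\,dw\,dw$, and $\zeta(z)=N^{-1}\mathbf x_M^H(z-G_{M-1})^{-1}\mathbf x_M$. Let $\mathcal G$ be the event that, everywhere on $\mathcal Z$,
$$|\operatorname{Im}X|+\eta|X'|\le n^\tau,\qquad|\zeta-m|\le\mu n^{-1/4}.$$

**Proposition 1:** For every $p\ge1$ and every real $x$,
$$P(\mathcal G^c)\le C_p\epsilon_N^p,\qquad P(T>x)\le e^{-x+V/2+o(1)}+C_p\epsilon_N^p.\tag{3}$$
For large $N$,
$$P\big(\mathcal G,\ |T-V|\le C\sqrt{1+V}\big)\ge e^{-V/2-C'\sqrt{1+V}}.\tag{4}$$
The constants depend only on $C_0,\tau,p$.

## IV. MAIN RESULTS

The proofs are given in the appendices.

### A. Behavior of the traditional estimator

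**Theorem 1:** Under (As1) and (As3), $\liminf P(\hat K^{\rm trad}\ne K)>0$ for every deterministic sequence of levels $x_N$.

### B. An alternative estimator

For $t\in\mathcal I$, we have $\operatorname{Im}\Xi(t+\mathrm i0)=\pi K$. We estimate $\Xi$ above $t_*$, extrapolate to the real axis, and average over scales. Reducing a variance by averaging over scales is an idea of Ghosh and Peres [12].

Fix $0<\alpha\le1/2$ and $0<\delta<\alpha/4$. Put
$$y_0=N^{-\alpha/2+\delta},\qquad y_1=N^{-\delta},\qquad\Lambda=\log(y_1/y_0).$$
Let $h$ be a small constant and $Y$ a large one, depending only on $c,\mathcal I,\mathcal E$.

*Step 1: invert the sample transform.* At $\omega=t+\mathrm iY$, take the solution of $g(z)=1/\omega$ with largest imaginary part. Continue it analytically down the vertical line, call it $\hat\psi(\omega)$, and set
$$\hat\Xi(\omega)=\operatorname{tr}\log(\hat\psi(\omega)-G)-N\log\omega-N(\hat\psi(\omega)/\omega-1).$$

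*Step 2: locate $t_*$.* Start from a moment estimate $t_0$ of fixed accuracy $h/16$, described in Appendix B. As long as $2^{-j}h\ge y_0$, iterate
$$t_{j+1}=\operatorname{Re}\Big[\omega_j-\frac{\hat\psi''(\omega_j)}{\hat\psi'''(\omega_j)}\Big],\qquad\omega_j=t_j+\mathrm i2^{-j}h.$$
Let $\hat t$ be the last iterate.

*Step 3: average.* Let $d=\lceil1/\delta\rceil$. Choose $c_0,\dots,c_d$ with $\sum_lc_l=1$ and $\sum_lc_l2^{lj}=0$ for $1\le j\le d$. Let $\hat K$ be the integer nearest to
$$\frac1{\pi\Lambda}\int_{y_0}^{y_1}\sum_{l=0}^dc_l\operatorname{Im}\hat\Xi(\hat t+\mathrm i2^ly)\,\frac{dy}y.\tag{5}$$
If a step is undefined, set $\hat K=0$.

**Theorem 2:** Under (As1) and (As2), for all large $N$ and uniformly over all $R$ with $\xi(t_*)\le1+N^{-\alpha}$,
$$P(\hat K\ne K)\le N^{-3\alpha/8+2\delta}.$$

The choice $\alpha=1/2$ covers every spectrum in (As2) that satisfies the splitting condition, with any number of distinct eigenvalues.

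### C. Optimal error probabilities

Under (As3), let $K'=K+\varsigma$ with $\varsigma\in\{-1,1\}$. Consider testing whether $\gamma$ has multiplicity $K$ or $K'$, with both eigenvalues known. Let $e_N$ be the infimum, over all tests based on the observations, of the largest error probability over the two hypotheses and all eigenvectors.

**Theorem 3:** Under (As1) and (As3), for either sign $\varsigma$,
$$e_N=N^{-1/24+o(1)}K^{-7/48}.$$

The exponent moves from $1/24$ when $K=N^{o(1)}$ to $3/16$ when $K\asymp N$. The latter value matches Theorem 2.

**Theorem 4:** Assume (As1). Let $\mathcal R_N$ consist of the matrices satisfying (As2) and $\xi(t_*)<1$. Suppose that $1\in\mathcal E$, and that for some sequence satisfying (As3), $\gamma$ and $t_*$ converge to interior points of $\mathcal E$ and $\mathcal I$, respectively. Then
$$\inf_{\hat K}\ \sup_{R\in\mathcal R_N}P(\hat K\ne K)=N^{-3/16+o(1)},$$
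where the infimum is over all estimators based on the observations.

For example, the hypothesis holds for $c=1/2$, $\mathcal E=[1/2,3/2]\cup[3,5]$ and $\mathcal I=[7/4,5/2]$. Indeed, $K/N\to1/6$ gives $\gamma\to4$ and $t_*\to2$.

## V. CONCLUSIONS

For the classes of Theorem 4, the splitting condition permits exact counting with minimax error probability $N^{-3/16+o(1)}$. The estimator (5) comes arbitrarily close to this exponent without knowing the spectrum. The lower bound is proved at two-level spectra, so optimality at every other individual spectrum is not asserted. Real observations, bounded $K$, and a matching lower bound for $\alpha<1/2$ are not covered.

## APPENDIX A. PROOF OF PROPOSITION 1

We add the vectors $\mathbf x_k$ one at a time while moving the spectral parameter. This is a discrete form of the method of characteristics used for Dyson Brownian motion [13].

### 1. Deterministic identities

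Define
$$u_k=\frac{\gamma_k}{1-\gamma_km},\quad z_k=\omega+\frac1N\sum_{i\le k}u_i,\quad\eta_k=\operatorname{Im}z_k,\quad n_k=N\eta_k\mu,\quad b_k=\mu^2|u_k|^2 .$$
Then $z_M=z$. Since $\operatorname{Im}(1/u_k)=\mu$, we have $n_{k-1}-n_k=b_k\le1$. Hence $n_k\ge n$, and for $n\ge1$,
$$\sum_kb_kn_k^{-p}\le C_pn^{1-p}\qquad(p>1).\tag{6}$$
By the Schwarz–Pick lemma, each of $\mu,\eta_k,n_k,b_k$ varies by a bounded factor on $|z-a|\le\operatorname{Im}a/2$.

Extend the holomorphic functions to $\mathbb C^-$ by conjugation, and the positive quantities by symmetry. A tilde denotes evaluation at a second point $\tilde z$. With $f_i=mu_i/\sqrt N$,
$$s_k(z,\tilde z):=-\frac{z_k-\tilde z_k}{m-\tilde m}=\frac{1-\sum_{i\le k}f_i\tilde f_i}{m\tilde m}.$$
Since $s_k(z,\bar z)=\eta_k/\mu$, we have $\sum|f_i|^2<1$. Cauchy–Schwarz then gives
$$|s_k(z,\tilde z)|^2\ge\frac{\eta_k\tilde\eta_k}{\mu\tilde\mu}.\tag{7}$$
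The map $m$ is injective, and therefore so is $z\mapsto z_k$. Assumption 1 and Koebe's distortion theorem give, on each doubled disc $2\mathcal D$,
$$|z_k'|=|m'||s_k(z,z)|\ge\eta_k/(C\eta).\tag{8}$$

Put $\mathcal C_k(z,\tilde z)=-\log(1-\sum_{i\le k}f_i\tilde f_i)$. For $z,\tilde z\in\mathbb C^+$, let
$$\kappa_k=\tfrac12\operatorname{Re}\big[\mathcal C_k(z,\bar{\tilde z})-\mathcal C_k(z,\tilde z)\big]=\frac12\log\frac{\rho(z_k,\tilde z_k)}{\rho(\omega,\tilde\omega)}.\tag{9}$$
The power series of the logarithm shows that $\kappa_k$ and $\kappa-\kappa_k$ are positive semidefinite kernels. Thus $V_k:=\iint\kappa_k\,dw\,dw\le V$. Schwarz–Pick, applied to $z\mapsto z_k\mapsto\omega$, gives $0\le\kappa_k\le\kappa$ pointwise.

On the doubled discs $\kappa(z,z)\le C$, so $\kappa\le C$. Also $\rho(\omega,\tilde\omega)\ge|y-\tilde y|/(y+\tilde y)$. Consequently
$$\kappa(z,\tilde z)\le C\min(y/\tilde y,\tilde y/y),\qquad\int\kappa(z,\tilde z)\,d|w|(\tilde z)\le C.\tag{10}$$

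### 2. The stopped process

Let
$$X_k=\operatorname{tr}\log(z_k-G_k)+N\log m-\sum_{i\le k}\big[u_im+\log(1-\gamma_im)\big].$$
Then $X_0=0$, $X_M=X$, and $X_k'=Nz_k'(g_k(z_k)-m)$. Let $\sigma$ be the first $k$ for which $\eta|X_k'|>n^\tau$ somewhere on $\mathcal Z$, or $M$ if there is none.

For $k<\sigma$, (8) gives $|g_k(z_k)-m|\le C\mu n_k^{-7/8}$ on $\mathcal D$. Both functions map $\mathbb C^+$ into $\mathbb C^-$, so their difference is $O(\mu)$ on $|z-a|\le\operatorname{Im}a/2$. The three-circles theorem, with relative radii $2^{-9},2^{-8},2^{-1}$, bounds it by $C\mu n_k^{-49/64}$ on $2\mathcal D$. Since $|z_k-z_{k-1}|\le\eta_k/n_k$, another application of Schwarz–Pick yields
$$|g_{k-1}(z_k)-m|\le C\mu n_k^{-3/4}\qquad(k\le\sigma,\ z\in2\mathcal D).\tag{11}$$

For $k\le\sigma$, define
$$B_k=\frac{u_k}N(z_k-G_{k-1})^{-1},\qquad\delta_k=\operatorname{tr}B_k-u_km,\qquad\varepsilon_k=\mathbf x_k^HB_k\mathbf x_k-\operatorname{tr}B_k.$$
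Set all three to zero for $k>\sigma$. The first two are predictable. By (11) and the resolvent identity,
$$\|B_k\|^2\le b_kn_k^{-2},\qquad\|B_k\|_F^2\le Cb_kn_k^{-1},\qquad|\delta_k|^2\le Cb_kn_k^{-3/2}.\tag{12}$$
The rank-one determinant formula gives, for $k\le\sigma$,
$$X_k-X_{k-1}=-\operatorname{tr}\log(I-B_k)-u_km+\log(1-\varepsilon_k-\delta_k).$$
If $|\varepsilon_k|\le1/4$, this equals
$$-\varepsilon_k-\big[\tfrac12(\varepsilon_k^2-\operatorname{tr}B_k^2)+\varepsilon_k\delta_k\big]+O\big(|\delta_k|^2+|\varepsilon_k|^3+\|B_k\|_F^3\big).\tag{13}$$

### 3. Covariances

Let $z,\tilde z$ lie in the discs enlarged by a fixed factor less than two, or in their conjugates. For $k\le\sigma$, the resolvent identity gives
$$\operatorname{tr}B_k\tilde B_k=\frac{u_k\tilde u_k}{Ns_k(z,\tilde z)}-\frac{\tilde u_k\delta_k-u_k\tilde\delta_k}{N(z_k-\tilde z_k)}.$$
The first term is $s_{k-1}/s_k-1$. By (7), it equals $\mathcal C_k-\mathcal C_{k-1}+O(b_k\tilde b_k/(n_k\tilde n_k))$.

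The second term is $O\big((b_k\tilde b_k)^{1/2}(n_k\tilde n_k)^{-3/4}\big)$. This follows from (12) when $|z_k-\tilde z_k|$ exceeds a small constant times $\max(\eta_k,\tilde\eta_k)$. Otherwise, (8) and Koebe's quarter theorem place both points well inside a disc of radius comparable to $\eta_k$ in the image of $2\mathcal D$. Cauchy's estimate, applied to (11) as a function of $z_k$, then gives the same bound.

Summing with (6) yields
$$\sum_{i\le k}\operatorname{tr}B_i\tilde B_i=\mathcal C_{k\wedge\sigma}(z,\tilde z)+O\big((n\tilde n)^{-1/4}\big).\tag{14}$$
At $\tilde z=\bar z$, the mixed derivative of $\mathcal C_k$ is
$$\frac{|z_k'|^2}{4\eta_k^2}-\frac{|m'|^2}{4\mu^2}\le\frac1{4\eta^2}.$$
Writing $\Im B=(B-B^H)/(2\mathrm i)$, we conclude from (14), Cauchy's estimate and (10) that
$$\sum_k\big(\eta^2\|B_k'\|_F^2+\|\Im B_k\|_F^2\big)\le C.\tag{15}$$

### 4. A change of measure

Put $A_k=-\int\Im B_k\,dw$ and $T^0=\sum_k(\mathbf x_k^HA_k\mathbf x_k-\operatorname{tr}A_k)$. Minkowski's inequality, (6), (12) and (14) give
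$$\sum_k\big(\|A_k\|^2+\|A_k\|_F^4\big)\le C\epsilon_N^4,\qquad\sum_k\operatorname{tr}A_k^2=V_\sigma+O(\epsilon_N^2).\tag{16}$$
Let $Q$ be the law under which $\mathbf x_k$, given the past, is $\mathcal{CN}(0,\Sigma_k)$ with $\Sigma_k=(I-A_k)^{-1}$. Since $\sum\|A_k\|\|A_k\|_F^2=o(1)$,
$$\frac{dQ}{dP}=\prod_k\det(I-A_k)\,e^{\mathbf x_k^HA_k\mathbf x_k}=e^{T^0-V_\sigma/2+o(1)}.\tag{17}$$

Let $E_k$ denote expectation under $Q$ given $\mathbf x_1,\dots,\mathbf x_{k-1}$. Then
$$E_k\varepsilon_k=\operatorname{tr}B_kA_k+O(\|B_k\|\|A_k\|_F^2),$$
and the error terms sum to $o(1)$. The bracket in (9) is holomorphic in $z\in\mathbb C^+$ with nonnegative real part, so its derivative is at most $2\kappa_k/\eta$ in modulus. By (10) and (14), all partial sums of $E_k\operatorname{Im}\varepsilon_k$ and of $\eta E_k\varepsilon_k'$ are therefore bounded.

A centered Gaussian quadratic form with matrix $B$ and bounded covariance has $L^p$ norm at most $C_p\|B\|_F$. The Burkholder–Rosenthal inequality and (15) thus bound the running maxima of $\sum\operatorname{Im}\varepsilon_k$ and $\eta\sum\varepsilon_k'$ by $C_p$ in $L^p(Q)$.

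For the other terms in (13), use
$$E_k\varepsilon_k^2=\operatorname{tr}(B_k\Sigma_k)^2+(E_k\varepsilon_k)^2.$$
The conditional mean of the square bracket is bounded by
$$C\big(\|B_k\|\|B_k\|_F\|A_k\|_F+\|B_k\|_F^2\|A_k\|_F^2+|\delta_k|^2\big).$$
These bounds sum to $O(n^{-1/2})$ by Hölder's inequality, (6), (12) and (16). Its centered part has conditional $L^p$ norm at most $C_p\|B_k\|_F(\|B_k\|_F+|\delta_k|)$, and the squares of these norms sum to $O(1/n)$. The sum of the remainder bounds in (13) has $L^p$ norm $O(n^{-1/2})$.

By subharmonicity, these estimates also hold for suprema over slightly smaller discs. Markov's inequality and a union bound show that, outside an event of $Q$-probability $C_p\epsilon_N^p$, expansion (13) is valid throughout and
$$\Big|X_k+\sum_{i\le k}\varepsilon_i\Big|\le n^{-1/4},\qquad|\operatorname{Im}X_k|+\eta|X_k'|\le n^\tau$$
on $\mathcal Z$ for all $k\le\sigma$. Hence $\sigma=M$ and $T=T^0+O(\epsilon_N)$. The bound on $\zeta$ follows in the same way from $\zeta-m=(\varepsilon_M+\delta_M)/u_M$ and (12).

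Taking $w=0$ gives the displayed bounds under $P$. Also $E_Pe^{T^0}\le e^{V/2+o(1)}$ by (17). This proves (3).

Under $Q$, the compensator of $T^0$ is $V_\sigma+o(1)$, and its martingale part has variance $O(1+V)$. With $Q$-probability at least $1/2$, all the preceding bounds hold and $|T^0-V|\le C\sqrt{1+V}$. Equation (17) now gives (4). ∎

## APPENDIX B. PROOF OF THEOREM 2

We will use the identity
$$\int_{\mathbb R}\log\frac{\cosh s+\cos a}{\cosh s+\cos b}\,ds=b^2-a^2\qquad(0\le a,b\le\pi),\tag{18}$$
which follows by differentiating in $a$.

*The initial estimate.* Approximate $\gamma^2/(t-\gamma)^2$ uniformly on $\mathcal I\times\mathcal E$ by a fixed polynomial. The moments $N^{-1}\sum\gamma_i^j$ are the free cumulants of $F$, hence polynomials in its moments. The corresponding moments of $G$ have bias $o(1)$ and variance $O(N^{-2})$. We can therefore estimate $\xi$ on $\mathcal I$ to any fixed accuracy, with failure probability $O(N^{-2})$. Since $\xi''\asymp1$, minimizing this estimate gives $|t_0-t_*|\le h/16$.

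*The domain.* Put $\Delta=1-\xi(t_*)\ge-N^{-\alpha}$ and $b=\xi''(t_*)/6\asymp1$. Then
$$\psi(t_*+v)=\psi(t_*)+\Delta v-bv^3+O(|v|^4).\tag{19}$$
Consider
$$\mathcal W=\{t+\mathrm iy:\ y_0/4\le y\le2Y,\ |t-t_*|\le\min(y,h)/4\}.$$
For small $h$, we have on $\mathcal W$
$$\operatorname{Im}\psi/y\asymp|\psi'|\asymp\Delta_++y^2 .$$
For $y\le h$, this follows from (19) and $N^{-\alpha}=o(y_0^2)$. For larger $y$, use that $\operatorname{Im}\psi/y=1-N^{-1}\sum\gamma_i^2/|\omega-\gamma_i|^2$ increases with $y$ and is at most $|\psi'|$.

Thus $\psi(\mathcal W)$ has a covering as in Proposition 1, with $n\ge Ny^4/C$ and $\epsilon_N=O(N^{-\delta})$. Take $\tau=\delta/2$ and work on $\mathcal G$.

*Inversion.* On $\mathcal W$,
$$|1/g(\psi(\omega))-\omega|\le Cyn^{\tau-1}.$$
Restrict to $y_0/2\le y\le Y$ and $|t-t_*|\le\min(y,h)/8$. Rouché's theorem gives a locally unique holomorphic function $\omega^\sharp=\omega+O(yn^{\tau-1})$ with $g(\psi(\omega^\sharp))=1/\omega$.

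This is the branch selected in Step 1. Indeed, if $\chi$ is the characteristic polynomial of $G$, the roots of $N\chi-\omega\chi'$ have nonnegative imaginary parts summing to $y$. At $y=Y$, the root just found has imaginary part greater than $Y/2$. Therefore
$$\hat\psi(\omega)=\psi(\omega^\sharp)=\psi(\omega)+O(N^{\tau-1}/y).\tag{20}$$

For fixed $\omega$, let $\Phi(v)=N\log v+N\hat\psi(\omega)/v+\Xi(v)$. Its derivative is $N(\psi(v)-\hat\psi(\omega))/v^2$, which vanishes at $\omega^\sharp$. By (1),
$$\hat\Xi(\omega)-\Xi(\omega)=X(\hat\psi(\omega))+\Phi(\omega^\sharp)-\Phi(\omega)=X(\psi(\omega))+O(n^{2\tau-1}).\tag{21}$$

*Location.* Suppose that $|t_j-t_*|\le y/16$, where $y=2^{-j}h\ge y_0$. Equations (19), (20) and Cauchy's estimates give
$$|t_{j+1}-t_*|\le C(y^2+N^{\tau-1}y^{-3})\le y/32.$$
By induction, $|\hat t-t_*|\le Cy_0N^{-\delta}$. Since $\eta|X'|\le N^\tau$, replacing $\hat t$ by $t_*$ in the term $X(\psi(\omega))$ of (21) costs $o(1)$.

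*Averaging.* We have
$$\operatorname{Im}\Xi(\hat t+\mathrm iy)=\pi K+\sum_i\Big(\arctan\frac y{\hat t-\gamma_i}-\arctan\frac y{\hat t}\Big).$$
The coefficients $c_l$ cancel the first $d$ powers of $y$, leaving $O(Ny_1^{d+1})=o(1)$. Hence (5) equals $K+T/(\pi\Lambda)+o(1)$. The measure $w$ defining $T$ lies on the curve $\psi(t_*+\mathrm iy)$. Its density with respect to $dy/y$ is bounded, and equals one except on two end pieces of bounded logarithmic length.

For bounded $s=\log(\tilde y/y)$, (2) and (19) give
$$\kappa=\frac12\log\frac{\Delta+b(y^2+y\tilde y+\tilde y^2)}{\Delta+b(y^2-y\tilde y+\tilde y^2)}+o(1)\le\frac12\log\frac{2\cosh s+1}{2\cosh s-1}+o(1).$$
By (10) and (18), $V\le(\pi^2/6+o(1))\Lambda$. A rounding error requires $|T|\ge(\pi/2-o(1))\Lambda$. Applying (3) to $\pm3w/\pi$ bounds the total error probability by
$$2e^{-(3/4-o(1))\Lambda}+O(N^{-2}).$$
Since $\Lambda=(\alpha/2-2\delta)\log N$, the theorem follows. ∎

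## APPENDIX C. THE UPPER BOUND IN THEOREM 3

### 1. Geometry of the two-level model

Write $t=t_*$, $x_*=\psi(t)$ and $D=\gamma-t$. Under (As3), $\gamma$ is bounded and $t-1\asymp1$. The equation $\xi'(t)=0$ gives $D\asymp(K/N)^{1/3}$. Since $\psi'(t)=\psi''(t)=0$,
$$\psi(\omega)-x_*=\frac{(\omega-t)^3}{(\omega-1)(\omega-\gamma)}.\tag{22}$$
Evaluating this identity and its derivative at zero gives
$$x_*=\frac{t^3}\gamma,\qquad\frac3t=1+\frac1\gamma+\frac{N-M}{Nx_*}.\tag{23}$$

On the line $z=x_*+\mathrm i\eta$, logarithmic differentiation of (22) gives $|\psi'|\le5\eta/y$. Rouché's theorem and uniqueness of the root in $\mathbb C^+$ give
$$\omega-t\sim\begin{cases}\mathrm i\,((t-1)D\eta)^{1/3},&\eta/D^2\to0,\\ e^{\mathrm i\pi/4}((t-1)\eta)^{1/2},&\eta/D^2\to\infty,\ \eta\to0.\end{cases}\tag{24}$$
If $\eta\asymp D^2$, then $v=(\omega-t)/D$ solves
$$v^3=\mathrm i(\eta/D^2)(Dv+t-1)(v-1).$$
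This cubic has no real root, even in the limit $D\to0$, so compactness gives $y\asymp D$. Altogether,
$$y\asymp(D\eta)^{1/3}\quad(\eta\lesssim D^2),\qquad y\asymp\eta^{1/2}\quad(D^2\lesssim\eta\lesssim1),\qquad y\asymp\eta\quad(\eta\gtrsim1).$$

Write $n(\eta)=n(x_*+\mathrm i\eta)$, an increasing function. We have $n\asymp N\eta y$ for $\eta\le1$, $n\asymp N$ for $\eta\ge1$, and $n(D^2)\asymp K$. Proposition 1, with $\tau=1/8$, therefore applies to the segment $r\le\eta\le N$ whenever $n(r)\to\infty$.

### 2. The test statistic

Define
$$T_r=\frac2\pi\int_r^1\operatorname{Im}X(x_*+\mathrm i\eta)\frac{d\eta}\eta,\qquad L(r)=\int_r^1\Big(2\cdot\mathbf 1_{\eta<D^2}+\frac12\mathbf 1_{\eta\ge D^2}\Big)\frac{d\eta}\eta .$$
When $\omega-t$ is a positive multiple of $e^{\mathrm i\phi}\eta^{1/p}$, (2) and (18) give
$$\int\kappa\,\frac{d\tilde\eta}{\tilde\eta}=p\phi(\pi-\phi)-\frac{\pi^2}4.$$
This equals $\pi^2/2$ and $\pi^2/8$ in the two cases of (24). By the domination (10), the variance parameter of $T_r$ is
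$$V=L(r)+o(\log N).\tag{25}$$

Construct a Gram matrix $G^\circ$ for the hypothesis $K'$ by changing only $\gamma_M$, either from $1$ to $\gamma$ or conversely. Keep the centering (1) of the hypothesis $K$. The rank-one determinant formula gives
$$\varsigma\big(X(z;G^\circ)-X(z;G)\big)=\log(1-\gamma\zeta)-\log(1-\zeta).$$
On $\mathcal G$, its imaginary part is $\arg\frac{\omega-\gamma}{\omega-1}+O(n^{-1/4})$. The argument tends to $\pi$ and $\pi/4$ in the two cases of (24). Thus, on $\mathcal G$,
$$\varsigma T_r(G^\circ)=\varsigma T_r(G)+L(r)+o(\log N).\tag{26}$$

Put
$$L=\tfrac13\log(N/K)+\tfrac32\log K,\qquad\text{so that}\qquad e^{-L/8}=N^{-1/24}K^{-7/48}.$$
The estimates for $n$ show that $L(r)=L+O(1+\log n(r))$.

Choose $n(r)=N^\delta$, and decide for $K'$ when $\varsigma T_r>L(r)/2$. Apply (3) to $\pm T_r/2$, and use (25) and (26). Both errors are at most $e^{-L(r)/8+o(\log N)}$. Since $\delta>0$ is arbitrary, the upper bound follows. ∎

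## APPENDIX D. THE LOWER BOUNDS

Give the eigenvectors the Haar distribution. The sample eigenvalues are then sufficient. Let $P_j$ be their law when $\gamma$ has multiplicity $j$, and let $p_j$ be the density of the nonzero ones. Then
$$e_N\ge\frac12\int\min(p_K,p_{K'}).\tag{27}$$

### 1. An exact factorization

Put $\theta=N(1-1/\gamma)$. The white Wishart density is
$$p_0\propto\prod_{i<k\le\min(M,N)}(\hat\lambda_i-\hat\lambda_k)^2\prod_{i\le\min(M,N)}\hat\lambda_i^{|N-M|}e^{-N\hat\lambda_i}.$$

**Lemma 1:** For $1\le j<\min(M,N)$, we have $p_j=q_j\pi_j$, where $0\le\pi_j\le1$ and
$$q_j=C_j\,p_0\,e^{\theta\sum_{i\le j}\hat\lambda_i}\prod_{i\le j<k\le M}(\hat\lambda_i-\hat\lambda_k)^{-1}$$
for a constant $C_j$. If $\hat\lambda_{j+1}<x<x'<\hat\lambda_j$, then
$$1-\pi_j\le\exp\Big\{-\int_x^{x'}\Big(\theta-\sum_{i=1}^M\frac1{|\hat\lambda_i-s|}\Big)ds\Big\}.\tag{28}$$

The factor $q_j$ is the classical Laplace approximation to the density; see [18] for the real case.

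*Proof:* We have $p_j/p_0=\gamma^{-jN}E\exp(\theta\operatorname{tr}\Pi\hat\Lambda)$, where $\hat\Lambda=\operatorname{diag}(\hat\lambda_i)$ and $\Pi$ is a Haar projector of rank $j$. Split $\Pi$ into blocks of sizes $j$ and $M-j$.

The pair $(I-\Pi_{11},\Pi_{22})$ has the law of $(ZZ^H,Z^HZ)$, with $Z$ uniform on the operator-norm unit ball of $\mathbb C^{j\times(M-j)}$. Indeed, both pairs are invariant under separate unitary conjugations. In both, the shared nonzero eigenvalues have the Jacobi density proportional to $\prod_{i<k}(s_i-s_k)^2\prod_is_i^{|M-2j|}$ on $[0,1]$. Hence
$$\operatorname{tr}\Pi\hat\Lambda\overset d=\sum_{i\le j}\hat\lambda_i-\sum_{i\le j<k}(\hat\lambda_i-\hat\lambda_k)|Z_{ik}|^2 .$$
This gives the factorization with $\pi_j=P(\|W\|^2\le\theta)$, where the $W_{ik}$ are independent $\mathcal{CN}(0,(\hat\lambda_i-\hat\lambda_k)^{-1})$.

By [14], [15], $\|W\|^2$ has the law of the corner-to-corner last-passage time, over up-right paths, for independent exponential weights of rates $\hat\lambda_i-\hat\lambda_k$. We bound it by an identity of Rains [16], following the argument of [17].

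Add a boundary column with rates $\hat\lambda_i-x$, a boundary row with rates $x'-\hat\lambda_k$, and a zero corner. Call the new, larger passage time $H$. If the column rates were $\hat\lambda_i-x'$, the model would be stationary. By the Burke property, $H$ minus the column sum would then be a sum of independent exponentials of rates $x'-\hat\lambda_k$. Changing the column rates back by an exponential tilt gives
$$Ee^{(x'-x)H}=\prod_{i\le j}\frac{\hat\lambda_i-x}{\hat\lambda_i-x'}\prod_{k>j}\frac{x'-\hat\lambda_k}{x-\hat\lambda_k}.$$
Markov's inequality gives (28). ∎

### 2. Rearranging the eigenvalues near $x_*$

Let $\ell\to\infty$ with $\ell\le\min(\log\log N,\sqrt K)$, and define $r$ by $n(r)=\ell$. Then $r=o(D^2)$, $Nr^2=o(\ell)$ and $L(r)=L+o(\log N)$. Put
$$\varphi(v)=\frac2\pi\int_1^\infty\arctan(v/s)\frac{ds}s .$$
Call an eigenvalue configuration *regular* if both of the following hold:

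- $|\operatorname{Im}X|+\eta|X'|\le2n^{1/8}$ at $z=x_*+\mathrm i\eta$, for $r\le\eta\le N$.
- $\sum_i\varphi(\hat\lambda_i-x_*)$ is within $(\log N)^{2/3}$ of its mean under $P_K$.

On $\mathcal G$, the first condition holds for $G$, and by interlacing also for $G^\circ$. The statistic in the second condition is an $O(1)$-Lipschitz function of the Gaussian entries, because $s\mapsto\varphi(s^2-x_*)$ is Lipschitz. Its means under $P_K$ and $P_{K'}$ differ by $O(1)$. By Gaussian concentration, that condition fails under either law with probability smaller than every power of $N^{-1}$.

The next lemma moves $O(\ell)$ eigenvalues so that both factors $\pi_j$ are close to one. Let $J=\max(K,K')$.

**Lemma 2:** There are deterministic numbers $a_N$ with the following property for large $N$. For every measurable set $\mathcal A$ of regular configurations, there is a set $\mathcal A'$ such that
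$$P_j(\mathcal A')\ge e^{-\ell^3}P_j(\mathcal A),\qquad j\in\{K,K'\}.$$
At each point of $\mathcal A'$, we have $\varsigma(\hat\lambda_J-x_*)>0$ and, uniformly,
$$\log(p_{K'}/p_K)=a_N+\varsigma T_r(\lambda)+o(\log N)\quad\text{for some }\lambda\in\mathcal A.\tag{29}$$

*Proof:* Put $v_i=(\hat\lambda_i-x_*)/r$ and $\hat\nu=\ell^{-1}\sum_{i\le M}\delta_{v_i}$. Let $\nu$ be the image of the positive measure $\ell^{-1}(NF+(M-N)\delta_0)$ under the same rescaling. Call an index *inner* if $|v_i|<1$, and *outer* otherwise.

*Three identities.* With $\vartheta=(N-M)/x_*-N/t$,
$$\ell\,\nu(0,\infty)=K,\qquad\ell\int\frac{d\nu}v=r\vartheta,\qquad\ell\int\frac{d\nu}{|v|}=r\theta.\tag{30}$$
The first follows by taking the imaginary part of the centering in (1) at $x_*+\mathrm i0$. The second follows from $m(x_*+\mathrm i0)=1/t$. For the third, (22) gives
$$\int\frac{dF(\lambda)}{|\lambda-x_*|}=\frac2\pi\int_0^\infty\mu\,\frac{d\eta}\eta=\frac{\mathrm i}\pi\,\mathrm{p.v.}\!\int\Big(\frac1\omega-\frac1t\Big)\Big(\frac3{\omega-t}-\frac1{\omega-1}-\frac1{\omega-\gamma}\Big)d\omega .$$
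The path runs upward and meets the real axis only at $t$. The value is therefore the residue at $\gamma$ minus those at $0$ and $1$. By (23), this is $1-1/\gamma+(N-M)/(Nx_*)$, as required.

*Local counts.* Consider any sequence of regular configurations. By (24), the Cauchy transform of $\nu$, minus a real constant, tends to $-\mathrm is^{1/3}$ at each point $\mathrm is$ with $s\ge1$. By regularity, so does that of $\hat\nu$. Vitali's theorem and Stieltjes inversion show that both measures converge vaguely to
$$\frac{\sqrt3}{2\pi}|v|^{1/3}dv.$$
Let $\beta$ be the mass that this limit gives to $[0,1]$.

The imaginary parts of these transforms also give
$$\limsup\int_{|v|>s}v^{-2}\,d(\nu+\hat\nu)\le Cs^{-2/3}.$$
Thus $\int f\,d(\hat\nu-\nu)\to0$ for every bounded, almost everywhere continuous $f$ that is $O(v^{-2})$ at infinity. Regularity gives the same conclusion for
$$\arctan v,\qquad\frac v{1+v^2},\qquad\int_1^\infty\frac{ds}{v^2+s^2}.$$
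For the last function, use $n(sr)\le s^2\ell$ when $sr\le N$, and the total masses when $sr>N$.

Combining these facts gives the conclusion for $\operatorname{sgn}v$, $v^{-1}\mathbf 1_{|v|\ge1}$ and $|v|^{-1}\mathbf 1_{|v|\ge1}$. Also $\int_{|v|<1}|v|^{-1}d\nu\to8\beta$, because $n(sr)\le C\ell s^{4/3}$ for $s\le1$ gives uniform integrability.

By (30), there are $(\beta+o(1))\ell$ inner indices on each side of $J$, and
$$\sum_{\rm out}\frac1{|v_i|}=r\theta-(8\beta+o(1))\ell,\qquad\sum_{\rm out}\frac1{v_i}=r\vartheta+O(\ell),\qquad\sum_{\rm out}\frac1{v_i^2}=O(\ell).\tag{31}$$
Since the sequence was arbitrary, these estimates are uniform over regular configurations.

*The new set.* Keep the outer eigenvalues of a point of $\mathcal A$, and replace the inner ones as follows:

- For each inner $i<J$, let $v_i$ range over its own subinterval of $[1/2,3/4]$. Choose these subintervals in the correct order, with lengths and separations of order $1/\ell$.
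- Do the same in $[-3/4,-1/2]$ for the inner indices $i>J$.
- Let $\varsigma v_J$ range over $(0,\varrho)$, where $\varrho$ is a small constant.

Call the union of the resulting configurations $\mathcal A'$. On this set, (31) gives, for $2\varrho\le|v|\le3\varrho$,
$$r\theta-\sum_i\frac1{|v_i-v|}\ge\Big(8\beta-\frac{2\beta}{1/2-3\varrho}-C\varrho-o(1)\Big)\ell\ge\beta\ell .$$
Applying (28) on each side of $v_J$ gives $\pi_{J-1},\pi_J\ge1/2$ on $\mathcal A'$.

*Its probability.* Fix the outer eigenvalues and $j\in\{J-1,J\}$. In $\log q_j$, an inner variable $v$ has the one-body term
$$U(v)=-Nbrv+(N-M)\log(x_*+rv)+\sum_{\rm out}\frac{3\pm\operatorname{sgn}v_i}2\log|v-v_i|.$$
The upper sign and $b=1/\gamma$ apply to indices at most $j$. The lower sign and $b=1$ apply to the others. Zero eigenvalues are included among the outer ones.

The total coefficient of $\log(x_*+rv)$ is nonnegative, so $U$ is concave on $(-1,1)$. By (31),
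$$U'(0)=r\Big(-Nb+\frac{N-M}{x_*}-\frac32\vartheta\mp\frac12\theta\Big)+O(\ell)=O(\ell),$$
since the bracket vanishes by (23). Moreover, $U''=O(\ell)$ on $[-3/4,3/4]$. Moving any inner variable to its new interval therefore lowers $U$ by at most $C\ell$.

Each inner pair lowers $\log q_j$ by at most $C\log\ell$. The new inner set has volume at least $e^{-C\ell\log\ell}$ times that of the whole inner cube. We have $p_j\le q_j$ everywhere and $p_j\ge q_j/2$ on $\mathcal A'$. Integrating over the outer eigenvalues and summing over their index sets gives
$$P_j(\mathcal A')\ge e^{-C\ell^2\log\ell}P_j(\mathcal A)\ge e^{-\ell^3}P_j(\mathcal A).$$

*The likelihood ratio.* On $\mathcal A'$, up to deterministic additive constants,
$$\log\frac{q_J}{q_{J-1}}=r\theta v_J+\sum_{i\ne J}\operatorname{sgn}(v_i)\log|v_i-v_J|=\sum_{\rm out}\operatorname{sgn}(v_i)\log|v_i|+O(\ell),$$
where the last step uses (31). For $|v|\ge1$,
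$$\varphi(v)=\operatorname{sgn}(v)\log|v|+\frac2{\pi v}+O(|v|^{-3}).$$
By (31), the outer sum equals $\sum_i\varphi(v_i)$, evaluated at the original regular configuration, up to a deterministic constant and $O(\ell)$. Finally,
$$\sum_i\varphi(v_i)=T_r+\sum_i\varphi(\hat\lambda_i-x_*)+\text{constant}.$$
The second regularity condition now gives (29). ∎

### 3. Completion of the proofs

*Theorem 3.* Fix $s\in\{-1,1/2\}$ and apply (4) to $s\varsigma T_r$. By (25) and (26), with probability at least $e^{-s^2L/2-o(L)}$, both $G$ and $G^\circ$ are regular and
$$\varsigma T_r(G)=sL+o(L),\qquad\varsigma T_r(G^\circ)=(s+1)L+o(L).$$

Take $s=-1$ and apply Lemma 2 to the configurations of $G^\circ$. This gives a set of $P_{K'}$-probability at least $e^{-L/2-o(L)}$ on which $\log(p_{K'}/p_K)=a_N+o(L)$. Its $P_K$-probability is at most one, so
$$a_N\ge-L/2-o(L).$$

Now take $s=1/2$ and apply the lemma to the configurations of $G$. This gives a set of $P_K$-probability at least $e^{-L/8-o(L)}$ on which
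$$\log(p_{K'}/p_K)=a_N+L/2+o(L)\ge-o(L).$$
By (27), $e_N\ge e^{-L/8-o(L)}$, which matches Appendix C. ∎

*Theorem 1.* By Proposition 1, the set of all regular configurations has $P_K$-probability tending to one. Apply Lemma 2 to it, with $\varsigma=1$ if $x_N\le x_*$ and $\varsigma=-1$ otherwise. The traditional estimator is wrong on $\mathcal A'$, so its error probability is at least $e^{-\ell^3}/2$. If the error tended to zero along a subsequence, a sufficiently slow choice of $\ell\to\infty$ would contradict this bound. ∎

*Theorem 4.* The upper bound follows from Theorem 2 with $\alpha=1/2$ and arbitrary $\delta$.

For the lower bound, take the assumed sequence. It has $D\asymp1$, hence $K\asymp N$. The value $\xi(t)$ is affine in the multiplicity, so one of $K\pm1$ also gives $\xi(t)\le1$. Its critical point is $t+o(1)$ and thus lies in the interior of $\mathcal I$.

Increasing $\gamma$ by an arbitrarily small amount makes both splitting inequalities strict and places both hypotheses in $\mathcal R_N$. For fixed $N$, the laws are continuous in $\gamma$ in total variation. The minimax error is therefore at least $e_N=N^{-3/16+o(1)}$. ∎
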